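\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Existence of Small-Gain Safety Certificates Is Undecidable for Two Linear Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small-gain theorem verifies the safety of an interconnected system once suitable barrier functions of the subsystems are at hand. This paper shows that no algorithm can decide whether such functions exist, even for two stable linear time-invariant subsystems with rational coefficients and a fixed, large order. For barrier functions with compact superlevel sets, and equally for ISS-Lyapunov functions, the problem is equivalent to the halting problem. The degree needed by polynomial barrier functions has no computable bound, although a single quadratic function of the overall state verifies all the hard instances. For specifications with an unbounded initial set, the verifiable instances cannot even be enumerated. With three subsystems, the existence of a compact product safety set is undecidable already for diagonal subsystems of total order 76.
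\end{abstract}

\section{Introduction}

Power grids, vehicle platoons and robot teams are assembled from components, and their safety has to be established before they are put into operation. Since the overall state is large, one would like to examine one component at a time and then combine the conclusions.

Barrier functions are a standard tool for proving safety \cite{prajna,ames}, and input-to-state safety (ISSf) extends them to systems with external inputs \cite{kolathaya}. For a single system, it is well understood when they exist. Under a boundedness assumption, every robustly safe system has a smooth barrier function \cite{ratschan,liu}. For a stable linear system, a quadratic ISSf-barrier function is obtained by solving a Lyapunov equation.

Small-gain theorems are the classical way to combine conclusions about components. They were developed for input-to-state stability (ISS) in \cite{jtp,jmw,drw}. Lyu, Xu and Hong \cite{lyu} formulated one for ISSf-barrier functions, in which a safety set of the overall system is obtained as the product of two lower dimensional sets. Extensions to high relative degree and to large networks are given in \cite{lyu2,wang}. It was shown in \cite{cherkaoui} that, under a mild regularity condition, a given product set is invariant exactly when its factors are invariant for the subsystems. In all these results the functions or sets are supplied by the user. There are numerical methods that work with given gains \cite{geiselhart}, and methods that search for the sets within a fixed template \cite{nilsson,ghasemi}. When they fail, one does not learn whether another choice would have succeeded.

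This leaves a basic question: \emph{given two subsystems, can one tell whether some choice of barrier functions satisfies the small-gain condition?} For linear subsystems one expects a test in terms of eigenvalues, matrix inequalities or impulse responses. Indeed, when the signal norms are fixed in advance, the relevant gains are $L^1$ norms of impulse responses \cite{khammash}.

The objective of this paper is to prove that there is no such test. All systems below are linear and time-invariant with rational coefficients, and have no switching, delay or control input.
\begin{itemize}
\item For two subsystems of fixed order, the existence of barrier functions with compact superlevel sets that satisfy the small-gain condition is equivalent to the halting problem (Theorem~\ref{thm:main} and Corollary~\ref{cor}). The functions and the gains may be arbitrary nonlinear ones. The same holds for the ISS-Lyapunov small-gain theorem of \cite{jmw}. In the negative instances there is no nontrivial product safety set at all, bounded or not.
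\item If the initial set is a ray and the constraint is a half-space, then the specifications that the small-gain theorem can verify are not recursively enumerable. This holds even among safe systems that admit arbitrarily small gains (Theorem~\ref{thm:ray}).
\item The order in these two results is very large. For three diagonal subsystems with poles $-1$ and $-2$, total order $76$ is enough to make the existence of a compact product safety set undecidable (Theorem~\ref{thm:three}).
\end{itemize}

The closest undecidability results that we know of concern products of matrices. Boundedness of switched linear systems is undecidable \cite{blondel}, and \cite{ahmadi} uses such results to rule out bounds on the complexity of Lyapunov functions. We reuse that argument in Corollary~\ref{cor}. Equations in products of matrix exponentials are undecidable \cite{ouaknine}, and so is the question whether the total variation distance of two hidden Markov models exceeds a threshold \cite{kiefer}. Our encoding of Diophantine equations by sines follows Richardson \cite{richardson}, and avoids the constant $\pi$ as Laczkovich \cite{laczkovich} did. The quantity $\rho$ of Section~III is a continuous-time form of the $1$-radius of a matrix family \cite{protasov,morris}.

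Two further ideas are needed here. First, a product set forgets how long a signal has stayed in each subsystem. A signal that passes $m$ times between two subsystems therefore produces $m$ independent real variables. Second, a sign change normally makes an $L^1$ norm \emph{larger} than a computable linear bound, whereas we need a solution of a Diophantine equation to push the loop gain \emph{below} one. The quadratic identity (\ref{eq:huber}) reverses the direction.

\textbf{Notations and Terminologies.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, $y^-=\max\{0,-y\}$, and $|t|_1=\sum_k|t_k|$. The $L^1$ norm of a function $g$ on $\R^m_{\geq0}$ is $\|g\|_1$. Sums of sets are Minkowski sums, and $\sigma_K(\xi)=\sup_{x\in K}\xi\tr x$ is the support function of $K$. A continuous, strictly increasing function that vanishes at zero is of class $\K$ if it is defined on $\R_{\geq0}$, and of extended class $\K$ if it is defined on $\R$. In the latter case, it is of extended class $\K_\infty$ if its range is $\R$. A set $\E\subseteq\N=\{0,1,\dots\}$ is recursively enumerable (r.e.) if some algorithm lists its elements. The halting set is r.e., and its complement is not.

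\section{Preliminaries}

Consider the interconnected system
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x,u_i):=A_ix_i+\sum_{j\neq i}A_{ij}x_j+u_i,\quad i=1,\dots,N,
\end{equation}
where $x_i,u_i\in\R^{n_i}$ and every $A_i$ is Hurwitz. Let $n=\sum_in_i$, let $U_i$ be the closed unit ball of $\R^{n_i}$, and let $U=\prod_iU_i$.

\begin{definition}[Product Safety Set]
A closed set $\setS\subseteq\R^n$ is robustly invariant if every solution that starts in $\setS$ remains in $\setS$, for every measurable input with values in $U$. A product safety set is a robustly invariant set $\setS_1\times\dots\times\setS_N$, with $\setS_i\subseteq\R^{n_i}$, other than $\emptyset$ and $\R^n$.
\end{definition}

By linearity, any other positive input bound only rescales these sets. Nagumo's theorem \cite{blanchini} states that a closed set is invariant for a Lipschitz vector field if and only if the field lies in the contingent cone of the set at each of its points. Since measurable inputs can be approximated by piecewise constant ones, $\setS$ is robustly invariant if and only if
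\begin{equation}\label{eq:nagumo}
f(x,u)\in\operatorname{Tan}_{\setS}(x),\quad\forall x\in\setS,\ u\in U,
\end{equation}
where $f=(f_1,\dots,f_N)$ and $\operatorname{Tan}$ is the contingent cone.

For a nonempty compact convex set $W\subset\R^{n_i}$, let
\[
\Rc_iW=\Big\{\int_0^\infty e^{A_it}w(t)\dd t:\ w:\R_{\geq0}\to W\text{ measurable}\Big\}.
\]
This set is compact and convex, with support function $\int_0^\infty\sigma_W(e^{A_i\tr t}\xi)\dd t$. The map $\Rc_i$ is therefore monotone and additive. Concatenation of inputs shows that $\Rc_iW$ is invariant for $\dot x_i=A_ix_i+w$ with $w(t)\in W$.

\begin{lemma}\label{lem:absorb}
Let $\setS=\setS_1\times\dots\times\setS_N$ be nonempty and closed, and put $Y_i=\sum_{j\neq i}A_{ij}\setS_j+U_i$.

(i) If $\setS$ is robustly invariant, then $\Rc_iW\subseteq\setS_i$ for every nonempty compact convex $W\subseteq Y_i$.

(ii) If, for every $i$, $\setS_i=\Rc_iW_i$ with a compact convex $W_i\supseteq Y_i$, then $\setS$ is robustly invariant.
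\end{lemma}

\noindent\textbf{Proof.}
(i) Fix $w\in Y_i$. Since $\setS$ is a product, $x_i$ can be varied in $\setS_i$ while the other components stay fixed. Hence (\ref{eq:nagumo}) gives $A_ix_i+w\in\operatorname{Tan}_{\setS_i}(x_i)$ for all $x_i\in\setS_i$. Thus $\setS_i$ is invariant for $\dot x_i=A_ix_i+w$ with $w(t)\in W$. For $p\in\setS_i$, it contains $e^{A_i\tau}p+\int_0^\tau e^{A_it}w(t)\dd t$. Let $\tau\to\infty$.

(ii) Each $f_i(x,u_i)$ lies in $\operatorname{Tan}_{\setS_i}(x_i)$. The contingent cone of a product of convex sets is the product of their contingent cones, so (\ref{eq:nagumo}) holds.
\hfill$\Box$

\section{Small-Gain Certificates}

From now on $N=2$, except in Theorem~\ref{thm:three}, and $j=3-i$.

\begin{definition}[Small-Gain Certificate]
A certificate is a pair of continuously differentiable functions $h_i:\R^{n_i}\to\R$ for which there exist $\alpha_i$ of extended class $\K$, $\phi_i$ of extended class $\K_\infty$ and $\gamma_i$ of class $\K$ such that, for all $x$ and $u_i$,
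\begin{align}
&h_i(x_i)\leq\min\{\phi_i(h_j(x_j)),-\gamma_i(|u_i|)\}\nonumber\\
&\qquad\Rightarrow\ \nabla h_i(x_i)f_i(x,u_i)\geq-\alpha_i(h_i(x_i)),\label{eq:cert}
\end{align}
and $|\phi_1\circ\phi_2(r)|<|r|$ for all $r\neq0$. The certificate is proper if $h_i(x_i)\to-\infty$ as $|x_i|\to\infty$, for $i=1,2$.
\end{definition}

Call the levels $r_1,r_2$ admissible if $r_i\geq\gamma_i(1)$ and $\phi_i(-r_j)>-r_i$ for $i=1,2$. Arbitrarily large admissible levels exist: take $r_1$ large and $r_2$ slightly above $-\phi_2(-r_1)$. The following lemma is the invariance conclusion of the small-gain theorem.

\begin{lemma}\label{lem:levels}
For admissible levels, the set
\begin{equation}\label{eq:levels}
\{x_1:h_1(x_1)\geq-r_1\}\times\{x_2:h_2(x_2)\geq-r_2\}
\end{equation}
is robustly invariant.
\end{lemma}

\noindent\textbf{Proof.}
Suppose that a solution is in this set at time $t^*$. By continuity, $\phi_i(h_j)>-r_i$ for both $i$ on some interval $[t^*,t^*+\epsilon]$. At almost every time in this interval at which $h_i<-r_i$, (\ref{eq:cert}) gives $\dot h_i>0$. Hence $h_i\geq-r_i$ on the whole interval. Since the set is closed, the solution never leaves it.
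\hfill$\Box$

\begin{remark}\label{rem:signed}
As in \cite{lyu2}, the gain in (\ref{eq:cert}) acts on the signed value of $h_j$. The November 2020 version of \cite{lyu} has $-\phi_i(|h_j|)$ instead, which does not ensure invariance when $h_j$ is unbounded above. For example, $\dot x_1=-x_1-x_2/4$, $\dot x_2=-x_2$ satisfies that condition with $h_i=x_i$ and $\phi_i(r)=r/2$, but no translate of $\R^2_{\geq0}$ is invariant. For proper functions the choice does not matter. The proof of Lemma~\ref{lem:levels} applies to large levels with $r_j>\max h_j$ and $\phi_i(r_j)<r_i$, and the functions in Proposition~\ref{prop}(b) below satisfy both forms. ISS-Lyapunov functions $V_i$ that satisfy the conditions of \cite{jmw} with unbounded gains are the special case $h_i=-V_i$, and Proposition~\ref{prop}(b) provides these too. So all three existence problems have the same answer.
\end{remark}

Let
\[
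D=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\quad
C=\begin{bmatrix}0&A_{12}\\A_{21}&0\end{bmatrix},\quad G(t)=e^{Dt}C.
\]
For $t\in\R_{\geq0}^l$ put $G_l(t)=G(t_l)\cdots G(t_1)$. The numbers $\Gamma_l=\int|G_l(t)|\dd t$ are submultiplicative, so we may define
\[
\rho=\lim_{l\to\infty}\Gamma_l^{1/l}=\inf_{l\geq1}\Gamma_l^{1/l}.
\]
Define $\Rc$ like $\Rc_i$, with $D$ in place of $A_i$, and let $\Tc K=\Rc(CK)$. Both maps send products to products, and
\begin{equation}\label{eq:support}
\sigma_{\Tc^lK}(\xi)=\int\sigma_K\big(G_l(t)\tr\xi\big)\dd t.
\end{equation}
Let $\setS$ be a robustly invariant product, and let $K\subseteq\setS$ be a nonempty compact convex product. Repeated use of Lemma~\ref{lem:absorb}(i) gives
\begin{equation}\label{eq:absorb}
\Tc^lK+\Sigma_l\subseteq\setS,\qquad\Sigma_l:=\sum_{k=0}^{l-1}\Tc^k\Rc U.
\end{equation}
The sets $\Sigma_l$ are convex, symmetric and increasing in $l$.

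The next result is the tool by which we recognize the systems that have a certificate. Its last step adapts the invariant-body construction for the $1$-radius \cite{protasov}.

\begin{proposition}\label{prop}
The following statements are equivalent.

(a) There is a proper certificate.

(b) There is a certificate in which $-h_1,-h_2$ are positive definite homogeneous polynomials and $\phi_i,\alpha_i$ are linear.

(c) There is a compact product safety set.

(d) $\rho<1$.
\end{proposition}

\noindent\textbf{Proof.}
Clearly (b) implies (a), and (a) implies (c) by Lemma~\ref{lem:levels}.

Assume (c), and apply (\ref{eq:absorb}) with a single point as $K$. Then $2\Sigma_l\subseteq\setS-\setS$, so the sets $\Sigma_l$ are uniformly bounded. The set $\Rc U\supseteq D^{-1}U$ contains a ball centered at zero. By (\ref{eq:support}), $\sum_l\int|G_l(t)\tr\xi|\dd t<\infty$ for every $\xi$. Hence $\Gamma_l\to0$, which gives (d).

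Assume (d), so that $\Gamma_l<1$ for some $l$. By dominated convergence, this remains true when $(D,C)$ is replaced by $(D+\lambda I,C/\kappa)$, with a small $\lambda>0$ and a $\kappa<1$ close to one. For the modified data, the series $K=\sum_{k\geq0}\Tc^k\Rc U$ converges to a product $K_1\times K_2$ of symmetric convex bodies, and $K=\Rc(CK/\kappa+U)$. So $K_i$ is invariant for $\dot x_i=(A_i+\lambda I)x_i+w$ with $w\in A_{ij}K_j/\kappa+U_i$. Consequently,
\begin{equation}\label{eq:normal}
\xi\tr(A_ix_i+A_{ij}x_j/\kappa+u_i)\leq-\lambda
\end{equation}
whenever $x\in K$, $u_i\in U_i$ and $\xi\tr x_i=\sigma_{K_i}(\xi)=1$.

Let $V_i$ be the norm with unit ball $K_i$. It is a locally uniform limit of norms $\tilde V_i=p_i^{1/d}$, where $p_i(x_i)=\sum_\xi(\xi\tr x_i)^d$, the sum runs over a fine finite subset of the polar body of $K_i$, and $d$ is a large even number common to $i=1,2$. For all sufficiently close approximations,
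\begin{equation}\label{eq:smooth}
\nabla\tilde V_i(x_i)(A_ix_i+A_{ij}x_j/\kappa+u_i)\leq-\lambda/2
\end{equation}
whenever $\tilde V_i(x_i)=1$, $\tilde V_j(x_j)\leq1$ and $|u_i|\leq1$. Indeed, $\xi\tr=\nabla\tilde V_i(x_i)$ satisfies $\xi\tr x_i=1$ and $\xi\tr v\leq\tilde V_i(v)$ for all $v$. A sequence of violations of (\ref{eq:smooth}) would thus have a limit point $(x,u_i,\xi)$ that violates (\ref{eq:normal}). By homogeneity, (\ref{eq:smooth}) yields
\[
p_i\geq\max\{\kappa^dp_j,|u_i|^d\}\ \Rightarrow\ \nabla p_i\,f_i\leq-(d\lambda/2)p_i.
\]
This is (b) with $h_i=-p_i$.
\hfill$\Box$

\section{Undecidability of Small-Gain Safety Verification}

The main result is as follows.

\begin{theorem}\label{thm:main}
Let $\E\subseteq\N$ be r.e. There exist rational matrices $A_1,A_2,A_{21}$ with $A_1,A_2$ Hurwitz, positive definite matrices $P_1,P_2$, and a computable sequence of rational matrices $A_{12}(a)$, $a\in\N$, which differ only in one row, such that system (\ref{eq:sys}) has the following properties.

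(i) For every $a$, the overall system is exponentially stable, and $h(x)=1-x_1\tr P_1x_1-x_2\tr P_2x_2$ is an ISSf-barrier function for it. That is, $\nabla h\,f\geq-\epsilon h-\ell|u|^2$, with constants $\epsilon,\ell>0$ independent of $a$.

(ii) If $a\in\E$, there is a proper polynomial certificate.

(iii) If $a\notin\E$, there is no product safety set. In particular, there is no proper certificate, and for any other certificate every set (\ref{eq:levels}) is empty or equal to $\R^n$.
\end{theorem}

Safety sets are often unbounded, as in the example of \cite{lyu}. They create a second obstruction, in which the roles of $\E$ and its complement are exchanged.

\begin{theorem}\label{thm:ray}
Let $\E\subseteq\N$ be r.e. There exist rational matrices $A_1,A_2,A_{21}$ with $A_1,A_2$ Hurwitz, a computable sequence of rational matrices $A_{12}(a)$, a coordinate ray $X_0$, a coordinate $z$ of $x_1$ and an integer $\beta$, such that the following holds with $X_s=\{x:z\geq-\beta\}$.

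(i) For every $a$, $\rho=0$, and all solutions that start in $X_0$ with inputs in $U$ remain in $X_s$.

(ii) If $a\notin\E$, some certificate has a set (\ref{eq:levels}) that contains $X_0$ and is contained in $X_s$.

(iii) If $a\in\E$, then $z$ is unbounded below on every robustly invariant product that contains $X_0$.
\end{theorem}

A product is called semialgebraic of complexity at most $d$ if each factor is a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$, with real coefficients.

\begin{corollary}\label{cor}
Take the halting set as $\E$.

(i) The set of rational systems with a proper certificate is r.e., and the halting problem reduces to it. It is undecidable already for one fixed pair of orders $(n_1,n_2)$.

(ii) For every computable function $\vartheta$, some system of Theorem~\ref{thm:main} has a proper polynomial certificate but no semialgebraic product safety set of complexity at most $\vartheta(L)$, where $L$ is the bit length of its data. In particular, all its proper polynomial certificates have degree above $\vartheta(L)$.

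(iii) For some system of Theorem~\ref{thm:ray}, a certificate verifies the specification $(X_0,X_s)$, but no semialgebraic product safety set lies between $X_0$ and $X_s$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} concerns exact decision, and its negative instances have $\rho=1$. This cannot be avoided. Morris's inequality \cite[Theorem 1.2]{morris} gives $\Gamma_{ln}\leq n^{n+3}\rho^l\Gamma_l^{n-1}$. Together with $\rho^l\leq\Gamma_l$, it yields a procedure that terminates whenever $\rho\neq1$. Theorem~\ref{thm:ray} does not involve this threshold. Its systems have $\Gamma_l=0$ for large $l$, also after a shift of $D$, so the gain $\kappa$ in the proof of Proposition~\ref{prop} can be arbitrarily small. Both theorems concern product sets, which arise from the minimum of two barrier functions. They do not apply to sums of quadratic functions, whose existence as Lyapunov functions is a linear matrix inequality.
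\end{remark}

We first introduce two lemmas. The first one encodes $\E$ in the sign of a function.

\begin{lemma}\label{lem:dioph}
For every r.e. set $\E$ there exist an odd $\nu$, an integer $\mu\geq1$, and a computable sequence $F_a$ of rational linear combinations of the functions
\[
\prod_{k=1}^\nu t_k^{\mu_k}\cos(2\epsilon_kt_k),\qquad0\leq\mu_k\leq\mu,\quad\epsilon_k\in\{0,1\},
\]
such that, on $\R^\nu_{\geq0}$,
\begin{itemize}
\item $F_a$ takes a negative value if and only if $a\in\E$;
\item $F_a\geq-4$ everywhere, and $F_a(t)\geq0$ if $t_\nu\leq1$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} See Appendix.\hfill$\Box$\vskip5pt

To realize such functions by linear systems, let $m=\nu+2$. Let $(\Lambda,b)$ be a rational controllable pair, of order $q$, with characteristic polynomial
\[
(s+1)\big[(s+2)\big((s+2)^2+4\big)\big]^{\mu+1}.
\]
The entries of $\psi(t)=e^{\Lambda t}b$ form a basis of the solutions of the scalar differential equation with this characteristic polynomial. Hence each of the functions
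\begin{equation}\label{eq:basis}
e^{-t},\qquad t^ke^{-2t},\qquad t^ke^{-2t}\cos2t\qquad(0\leq k\leq\mu)
\end{equation}
equals $v\tr\psi(t)$ for a unique vector $v$. This vector is rational, because the derivatives $v\tr\Lambda^lb$ at zero are rational. Put
\[
\Psi_k(t_1,\dots,t_k)=\psi(t_1)\otimes\dots\otimes\psi(t_k),\qquad g_c=c\tr\Psi_m.
\]
The entries of $\Psi_k$ are linearly independent functions. Every rational combination of $m$-fold products of the functions (\ref{eq:basis}), one in each variable, is $g_c$ for a computable rational $c$.

Consider the stages $z_0\in\R$ and $z_k\in\R^{q^k}$, with the external inputs omitted from the notation:
\begin{subequations}\label{eq:ring}
\begin{align}
\dot z_0&=-z_0+c\tr z_m,\label{eq:ringa}\\
\dot z_k&=(I\otimes\Lambda)z_k+z_{k-1}\otimes b,\quad k=1,\dots,m.\label{eq:ringb}
\end{align}
\end{subequations}
Let $x_1$ collect the even stages and $x_2$ the odd ones. Since $m$ is odd, every stage is driven by a stage of the other subsystem. So (\ref{eq:ring}) has the form (\ref{eq:sys}), the matrices $A_1,A_2$ are block diagonal and Hurwitz, and $c$ appears only in one row of $A_{12}$.

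Let $\omega(s)=4e^{-2s}-2e^{-s}$, and note that $\|\omega\|_1=\int_0^1|4r-2|\dd r=1$. We write the $m$ variables as $(t,s,s')$ with $t\in\R_{\geq0}^\nu$, and define $c_*$ by
\[
g_{c_*}(t,s,s')=e^{-|t|_1}\cdot2e^{-2s}\cdot\omega(s').
\]

\begin{lemma}\label{lem:diag}
For $c=c_*$, there is a positive definite function $x_1\tr P_1x_1+x_2\tr P_2x_2$ whose derivative along (\ref{eq:ring}) is negative definite.
\end{lemma}

\noindent\textbf{Proof.} See Appendix.\hfill$\Box$\vskip5pt

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
We use system (\ref{eq:ring}) and proceed in four steps.

\textbf{Step 1.} \emph{The value of $\rho$.} Let $e_0\in\R^n$ be the unit vector of the coordinate $z_0$. The matrix $G(t)$ maps each stage into the next one, cyclically. For $1\leq k\leq m$, the vector $G_k(t)e_0$ lies in stage $k$ and equals $\Psi_k(t)$. Moreover,
\begin{equation}\label{eq:turn}
G_{m+1}(t)e_0=e^{-t_{m+1}}g_c(t_1,\dots,t_m)\,e_0.
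\end{equation}
A vector in any stage reaches the scalar stage $0$ after at most $m$ factors. Each further group of $m+1$ factors multiplies it by a scalar as in (\ref{eq:turn}), and different groups depend on different variables. For $c\neq0$, Fubini's theorem therefore gives $\Gamma_l\leq\text{const}\cdot\|g_c\|_1^{l/(m+1)}$ and $\Gamma_{l(m+1)}\geq\|g_c\|_1^l$. Hence
\begin{equation}\label{eq:rho}
\rho^{m+1}=\|g_c\|_1.
\end{equation}

\textbf{Step 2.} \emph{The choice of $c$.} Let $\eta>0$ be rational, and let $\eta_a$ be $\eta$ divided by one plus the sum of the absolute values of the coefficients of $F_a$. Define
\[
y_a(t)=\eta_ae^{-|t|_1}F_a(t),\quad
J_a=\int e^{-|t|_1}\big(\tfrac12-y_a+y_a^2\big)\dd t.
\]
The number $J_a$ is rational and computable. Indeed, it is a rational combination of products of the integrals
\[
\int_0^\infty t^ke^{-pt}\cos(p't)\dd t=\operatorname{Re}\frac{k!}{(p-\mathrm{i}p')^{k+1}}
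\]
with integers $p\geq1$ and $p'$. The function $y_a$ is a combination of a fixed finite list of bounded functions, with coefficients of total size at most $\eta$. Thus $\sup|y_a|=O(\eta)$ and $J_a=\frac12+O(\eta)$, uniformly in $a$. For small $\eta$, define $c_a$ by
\begin{equation}\label{eq:kernel}
g_{c_a}(t,s,s')=J_a^{-1}e^{-|t|_1}\,e^{-s}\big(e^{-s}-y_a(t)\big)\,\omega(s').
\end{equation}
The right-hand side is a rational combination of products of the functions (\ref{eq:basis}). So $c_a$ is rational and computable, and $c_a=c_*+O(\eta)$ uniformly in $a$.

Fix $\eta$ so small that, for all $a$, we have $|y_a|\leq1$, and the function $V$ of Lemma~\ref{lem:diag} satisfies $\dot V\leq-2\epsilon V$ along (\ref{eq:ring}) with $c=c_a$, for one $\epsilon>0$. With the input present, Young's inequality gives $\dot V\leq-\epsilon V+\ell|u|^2$. This proves (i).

\textbf{Step 3.} \emph{The case $a\in\E$.} For every real $y\leq1$,
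\begin{align}
\int_0^\infty e^{-s}|e^{-s}-y|\dd s&=\int_0^1|r-y|\dd r\nonumber\\
&=\tfrac12-y+y^2-(y^-)^2.\label{eq:huber}
\end{align}
Indeed, the integral is $\frac12y^2+\frac12(1-y)^2$ for $y\in[0,1]$, and $\frac12-y$ for $y<0$. Applying (\ref{eq:huber}) to (\ref{eq:kernel}), we obtain
\begin{equation}\label{eq:deficit}
\|g_{c_a}\|_1=1-J_a^{-1}\int e^{-|t|_1}\big(y_a(t)^-\big)^2\dd t.
\end{equation}
If $a\in\E$, the continuous function $y_a$ is negative on a set of positive measure. Then $\rho<1$ by (\ref{eq:rho}), and Proposition~\ref{prop} gives (ii).

\textbf{Step 4.} \emph{The case $a\notin\E$.} Now $y_a\geq0$, so $\|g_{c_a}\|_1=1$. Let $\setS$ be a nonempty robustly invariant product. It contains $0$, because it is closed and the system is exponentially stable. By (\ref{eq:absorb}), it contains the convex set $\Sigma=\bigcup_l\Sigma_l$.

Take any $\xi\neq0$, and a stage $k$ in which its component $\xi_k$ is nonzero. Put $\theta=\|\xi_k\tr\Psi_k\|_1$ if $k\geq1$, and $\theta=|\xi_0|$ if $k=0$. By linear independence, $\theta>0$. The set $\Rc U$ contains $\pm e_0$. Hence (\ref{eq:support}) and (\ref{eq:turn}) give
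\[
\sigma_\Sigma(\xi)\geq\sum_{l\geq0}\int|\xi\tr G_{l(m+1)+k}(t)e_0|\dd t=\sum_{l\geq0}\theta=\infty.
\]
A convex set that lies in no half-space is the whole space. Thus $\setS=\R^n$. The remaining claims in (iii) follow from Proposition~\ref{prop} and Lemma~\ref{lem:levels}.
\hfill$\Box$\vskip5pt

\noindent\textbf{Proof of Theorem~\ref{thm:ray}.}
Keep (\ref{eq:ringb}), and replace (\ref{eq:ringa}) by the two scalar stages
\[
\dot z_0=-z_0,\qquad\dot z_{m+1}=-z_{m+1}+c\tr z_m,
\]
both belonging to $x_1$. Let $X_0=\{re_0:r\geq0\}$ and $z=z_{m+1}$. Define $c=c_a$ by
\[
g_c(t,s,s')=\eta_ae^{-2(|t|_1+s+s')}\big(F_a(t)+4ms\big),
\]
where now $\eta_a>0$ is a computable rational number so small that $|c|\leq1$.

(i) The stages form a chain, so $G_l=0$ for $l>m+1$, and $\rho=0$. The impulse response from $z_0$ to $c\tr z_m$ at a time $\tau>0$ is a positive multiple of the mean of $F_a(t)+4ms$ over the simplex $|t|_1+s+s'=\tau$. For $\tau\leq1$, this function is nonnegative by Lemma~\ref{lem:dioph}. For $\tau\geq1$, its mean is at least $-4+4\tau\geq0$, since the mean of $s$ is $\tau/m$. So $z\geq0$ along all unforced solutions from $X_0$. The response of $z$ to inputs in $U$ is bounded uniformly in $|c|\leq1$. Thus (i) holds for every large $\beta$.

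(ii) Here $g_c\geq0$. To each stage $k\in\{1,\dots,m\}$ assign the closed convex cone generated by the values of $\Psi_k$. To the stages $0$ and $m+1$ assign $\R_{\geq0}$. Let $\Cc_i$ be the product of the cones of the stages in $x_i$. The flow of stage $k$ shifts the last argument of $\Psi_k$. Also $\Psi_{k-1}\otimes b=\Psi_k(\cdot,0)$ and $c\tr\Psi_m\geq0$. Therefore
\begin{equation}\label{eq:cones}
e^{A_i\tau}\Cc_i\subseteq\Cc_i\quad(\tau\geq0),\qquad A_{ij}\Cc_j\subseteq\Cc_i.
\end{equation}

All poles have real part at most $-1$. So each stage has an inner product in which its own dynamics makes the squared norm decay at rate at least one. Multiply the inner product of stage $k$ by $\delta^{2k}$ and sum over the stages of $x_i$. This gives an inner product $\langle\cdot,\cdot\rangle_i$ with norm $|\cdot|_i$. For a small $\delta>0$ and some $\ell>0$, both independent of $a$,
\[
2\langle v,A_iv\rangle_i\leq-|v|_i^2,\quad|A_{ij}v|_i\leq\tfrac1{16}|v|_j,\quad|v|_i\leq\ell|v|.
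\]
Let $\bar x_i$ be the projection of $x_i$ onto $\Cc_i$ in this inner product, and let $\tilde x_i=x_i-\bar x_i$. The squared distance $V_i=|\tilde x_i|_i^2$ is continuously differentiable, with differential $2\langle\tilde x_i,\cdot\rangle_i$. We have $\langle\tilde x_i,v-\bar x_i\rangle_i\leq0$ for all $v\in\Cc_i$. By (\ref{eq:cones}) we may take $v=e^{A_i\tau}\bar x_i+\tau A_{ij}\bar x_j$. Dividing by $\tau$ and letting $\tau\to0$ gives $\langle\tilde x_i,A_i\bar x_i+A_{ij}\bar x_j\rangle_i\leq0$. Hence
\begin{align*}
\nabla V_i\,f_i&\leq2\langle\tilde x_i,A_i\tilde x_i+A_{ij}\tilde x_j+u_i\rangle_i\\
&\leq-V_i+\tfrac18\sqrt{V_iV_j}+2\ell\sqrt{V_i}\,|u_i|.
\end{align*}
If $V_i\geq\max\{V_j/4,64\ell^2|u_i|^2\}$, the right-hand side is at most $-V_i/2$. So $h_i=-V_i$ is a certificate with $\phi_i(r)=r/4$, and the levels $r_1=r_2=64\ell^2$ are admissible. The set (\ref{eq:levels}) contains $\Cc_1\times\Cc_2\supseteq X_0$. Since $V_1$ is at least a fixed positive multiple of $(z^-)^2$, this set lies in $X_s$ for a large $\beta$ independent of $a$.

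(iii) Here $g_c$ is negative at some point with $s=0$, so $\|g_c^-\|_1>0$. Let $\setS\supseteq X_0$ be a robustly invariant product, and let $K=[0,r]e_0$. By (\ref{eq:absorb}), $\setS$ contains $\Tc^{m+1}K$. By (\ref{eq:support}), the maximum of $-z$ on this set is $r\|g_c^-\|_1$. Let $r\to\infty$.
\hfill$\Box$\vskip5pt

\noindent\textbf{Proof of Corollary~\ref{cor}.}
Fix $d$ and a rational system. By (\ref{eq:nagumo}), the existence of a semialgebraic product safety set of complexity at most $d$ is a first-order sentence over the real field. It is therefore decidable \cite{tarski}. This remains so if the set is required to be compact, or to lie between $X_0$ and $X_s$.

By Proposition~\ref{prop} and Lemma~\ref{lem:levels}, a proper certificate exists if and only if a compact set of this kind exists for some $d$. So these systems form an r.e. set, and Theorem~\ref{thm:main} gives the rest of (i). If (ii) failed, testing $d=\vartheta(L)$ would decide whether $a\in\E$. If (iii) failed, testing all pairs $(a,d)$ would enumerate the complement of $\E$.
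\hfill$\Box$\vskip5pt

The systems above have a very large order and repeated complex poles. If a third, scalar subsystem is allowed, identity (\ref{eq:huber}) gives a much smaller construction.

\begin{theorem}\label{thm:three}
Consider the rational systems (\ref{eq:sys}) with $N=3$, $(n_1,n_2,n_3)=(50,25,1)$, and diagonal matrices $A_i$ with diagonal entries in $\{-1,-2\}$. It is undecidable whether such a system has a compact product safety set.
\end{theorem}

\noindent\textbf{Proof.}
The following problem on probabilistic automata is undecidable \cite{canterini,hirvensalo}. The data are rational: two column-stochastic $25\times25$ matrices $M_0,M_1$, a probability vector $p$, a vector $\chi\in[0,1]^{25}$, and $\lambda\in[0,1]$. The question is whether $\chi\tr M_{w_k}\cdots M_{w_1}p>\lambda$ for some binary word $w$.

Let $\mathbf1$ be the vector of ones, $v=\lambda\mathbf1-\chi$, and $M(s)=(1-s)M_0+sM_1$. On $[0,1]^k$, $k\geq0$, define $y_k=v\tr M(s_k)\cdots M(s_1)p\leq1$. This function is affine in each variable, so the answer is yes exactly when some $y_k$ takes a negative value. With all variables ranging over $[0,1]$, put
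\[
H=\sum_{k\geq0}2^{-k}\!\int|s_0-y_k|,\quad J=\sum_{k\geq0}2^{-k}\!\int\big(\tfrac12-y_k+y_k^2\big).
\]
By (\ref{eq:huber}), $H<J$ if the answer is yes, and $H=J$ otherwise. Summing geometric series shows that $J$ is the positive rational number
\[
1-v\tr(I-\tfrac12\bar M)^{-1}p+(v\otimes v)\tr(I-\tfrac12\hat M)^{-1}(p\otimes p),
\]
where $\bar M=\int_0^1M\dd s$ and $\hat M=\int_0^1M\otimes M\dd s$. With $x_1=(\zeta,\zeta')$ and the external inputs omitted, consider
\begin{align*}
\dot\zeta&=-\zeta+x_2,\qquad\dot\zeta'=-2\zeta'+x_2,\\
\dot x_2&=-x_2+\tfrac12\big(M_0\zeta+(M_1-M_0)\zeta'\big)+px_3,\\
\dot x_3&=-x_3+(\mathbf1\tr\zeta'-v\tr\zeta)/J.
\end{align*}

Let $C,\Rc,\Tc,U$ refer to the pair $(x_1,x_2)$. This pair has $\rho<1$, since $A_{21}e^{A_1t}A_{12}=\frac12e^{-t}M(e^{-t})$. For a compact convex product $W$, the series $K(W)=\sum_k\Tc^k\Rc W$ therefore converges to a product, and $K(W)=\Rc(CK(W)+W)$. Let $\Pi=\{0\}\times[-1,1]p$. By (\ref{eq:support}) and the substitution $s=e^{-t}$, the function $\mathbf1\tr\zeta'-v\tr\zeta$ maps $K(\Pi)$ onto $[-H,H]$.

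\textbf{Case 1.} $H<J$. On $K(U+r\Pi)$, the total input to $x_3$ is at most $\text{const}+rH/J$ in absolute value, which is below $r$ for large $r$. By Lemma~\ref{lem:absorb}(ii), $K(U+r\Pi)\times[-r,r]$ is a compact product safety set.

\textbf{Case 2.} $H=J$. Let $\setS$ be a product safety set, and suppose that $\setS_3$ contains a closed interval $\Theta$ of half-length $r\geq0$. Iterating Lemma~\ref{lem:absorb}(i) from any point of $\setS_1\times\setS_2$ and passing to the limit gives $\setS_1\times\setS_2\supseteq K(\{0\}\times\Theta p)$, which is a translate of $rK(\Pi)$. By Lemma~\ref{lem:absorb}(i) again, $\setS_3$ contains an interval of half-length $rH/J+1=r+1$. Starting from $r=0$, we conclude that $\setS_3$ is unbounded.
\hfill$\Box$\vskip5pt

We close this section with a small example of the mechanism behind Theorem~\ref{thm:main}.

\vskip5pt\noindent\textbf{Example 1.}
Let $\theta\in[0,1]$ and $k=3/(1+3\theta^2)$. With $x_1=(z,q_1,q_2)$, $x_2=(p_1,p_2,w)$ and the external inputs omitted, consider
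\begin{align*}
\dot z&=-z+kw,&\dot p_1&=-p_1+z,\\
\dot q_1&=-q_1+\theta p_1-p_2,&\dot p_2&=-2p_2+z,\\
\dot q_2&=-2q_2+p_1,&\dot w&=-w+q_1+q_2.
\end{align*}
The loop transfer function is $k\theta/(s+1)^4$, and $k\theta\leq\sqrt3/2$. So the system is exponentially stable for every $\theta$. It is a ring with the four stages $z$, $(p_1,p_2)$, $(q_1,q_2)$ and $w$. Apart from two factors of unit $L^1$ norm, the kernel of one revolution is $ke^{-t-s}(e^{-s}-y(t))$ with $y(t)=e^{-t}-\theta$. The argument of Step~1 and identity (\ref{eq:huber}) give
\[
\rho^4=k\Big(\frac13+\theta^2-\frac{\theta^3}3\Big)=1-\frac{\theta^3}{1+3\theta^2}.
\]
A proper certificate thus exists exactly when $y$ takes a negative value, that is, when $\theta>0$. For $\theta=0$ there is none, although the loop transfer function vanishes identically.

\section{Conclusion}

Whether two linear subsystems have proper barrier functions, or ISS-Lyapunov functions, that satisfy the small-gain condition is as hard as the halting problem. When such functions exist they can be taken polynomial, but their degree obeys no computable bound. With an unbounded initial set, a specification may be verifiable by the small-gain theorem and yet by no semialgebraic product set. The results leave open the case of two subsystems with scalar interconnection signals, and the case of two subsystems with real poles.

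\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:dioph}}

By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}, there is an integer polynomial $P$ such that $a\in\E$ if and only if $P(a,v_1,\dots,v_{\nu-1})=0$ has a solution in $\N^{\nu-1}$. By adding an unused unknown if necessary, we make $\nu$ odd. Let $d\geq1$ bound the degree of $P$, and define the polynomial
\[
R_a(t)=\Big[t_\nu^d\,P\Big(a,\frac{t_1}{t_\nu},\dots,\frac{t_{\nu-1}}{t_\nu}\Big)\Big]^2+(t_\nu-3)^2.
\]
Let $M_a$ be the sum of the absolute values of the coefficients of all first partial derivatives of $R_a$. Put
\begin{align*}
L_a(t)&=M_a\prod_{k=1}^\nu(2+t_k)^{2d},\qquad\varsigma(t)=\Big(\sum_{k=1}^\nu\sin^2t_k\Big)^{1/2},\\
F_a&=R_a-4+L_a^2\varsigma^2.
\end{align*}
Since $\sin^2t_k=(1-\cos2t_k)/2$, the function $F_a$ has the required form with $\mu=4d$. The second property follows from $F_a\geq(t_\nu-3)^2-4$.

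Consider a lattice point $\bar t=\pi v$ with $v\in\N^\nu$. If $v_\nu\neq1$, then $(\bar t_\nu-3)^2\geq9$. If $v_\nu=1$, then
\[
R_a(\bar t)=\pi^{2d}P(a,v_1,\dots,v_{\nu-1})^2+(\pi-3)^2.
\]

$\bullet$ If $a\in\E$, some lattice point has $R_a(\bar t)=(\pi-3)^2$. Since $\varsigma(\bar t)=0$, we get $F_a(\bar t)<0$.

$\bullet$ If $a\notin\E$, then $R_a\geq9$ at all lattice points. Given $t\in\R^\nu_{\geq0}$, let $\bar t$ be a nearest one. Then $|t_k-\bar t_k|\leq\frac\pi2|\sin t_k|$, so $|t-\bar t|\leq2\varsigma(t)$. On the segment from $t$ to $\bar t$, the $k$th coordinate lies in $[0,t_k+2]$, and hence $|\nabla R_a|\leq L_a(t)$ there. It follows that
\[
F_a(t)\geq9-2L_a\varsigma-4+L_a^2\varsigma^2=4+(L_a\varsigma-1)^2>0.
\]

\subsection{Proof of Lemma~\ref{lem:diag}}

We have $c_*=c_1\otimes\dots\otimes c_m$, where the functions $c_k\tr\psi$ are $e^{-t},\dots,e^{-t},2e^{-2t}$ and $\omega$. The Laplace transforms of the first $m-1$ of them have $H_\infty$ norm one. That of $\omega$ is $2s/((s+1)(s+2))$, whose $H_\infty$ norm is $2/3$. Choose numbers $\kappa_k$ above these norms with $\kappa_1\cdots\kappa_m<1$.

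Let $v_0=z_0$ and, for $1\leq k\leq m$,
\[
\zeta_k=\big((c_1\otimes\dots\otimes c_{k-1})\tr\otimes I\big)z_k\in\R^q,\qquad v_k=c_k\tr\zeta_k,
\]
where $\zeta_1=z_1$. Then $\dot\zeta_k=\Lambda\zeta_k+bv_{k-1}$ and $\dot z_0=-z_0+v_m$. By the bounded real lemma \cite{boyd}, there are positive semidefinite quadratic forms $Q_k(\zeta_k)$ with
\[
\dot Q_k\leq\kappa_k^2v_{k-1}^2-v_k^2.
\]
The derivative of $z_0^2$ is at most $v_m^2-z_0^2$. Put $\theta_k=(\kappa_{k+1}\cdots\kappa_m)^2$, with $\theta_m=1$. For $Q=z_0^2+\sum_{k=1}^m\theta_kQ_k$, the terms telescope, and
\[
\dot Q\leq-(1-\theta_0)z_0^2,\qquad\theta_0<1.
\]

Since $I\otimes\Lambda$ is Hurwitz, there are positive definite quadratic forms $N_k(z_k)$ and a constant $\ell$ such that $\dot N_k\leq-|z_k|^2+\ell|z_{k-1}|^2$ for $1\leq k\leq m$. For $\delta>0$, the function $V=Q+\sum_{k=1}^m\delta^kN_k$ is positive definite, and
\[
\dot V\leq-(1-\theta_0-\delta\ell)z_0^2-(1-\delta\ell)\sum_{k=1}^m\delta^k|z_k|^2.
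\]
This is negative definite for small $\delta$. Every term of $V$ depends on a single stage, so $V$ has the required form.

\begin{thebibliography}{99}

\bibitem{prajna} S. Prajna, A. Jadbabaie, and G. J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.

\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

\bibitem{kolathaya} S. Kolathaya and A. D. Ames, ``Input-to-state safety with control barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol. 3, 2019.

\bibitem{ratschan} S. Ratschan, ``Converse theorems for safety and barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.

\bibitem{liu} J. Liu, ``Converse barrier functions via Lyapunov functions,'' arXiv:2007.11086, 2020.

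\bibitem{jtp} Z.-P. Jiang, A. R. Teel, and L. Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Math. Control Signals Syst.}, vol. 7, 1994.

\bibitem{jmw} Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang, ``A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems,'' \emph{Automatica}, vol. 32, 1996.

\bibitem{drw} S. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth, ``An ISS small gain theorem for general networks,'' \emph{Math. Control Signals Syst.}, vol. 19, 2007.

\bibitem{lyu} Z. Lyu, X. Xu, and Y. Hong, ``Small-gain theorem for safety verification of interconnected systems,'' arXiv:2011.09173, 2020.

\bibitem{lyu2} Z. Lyu, X. Xu, and Y. Hong, ``Small-gain theorem for safety verification under high-relative-degree constraints,'' arXiv:2204.04376, 2022.

\bibitem{wang} J. Wang, T. Liu, and Z.-P. Jiang, ``Input-to-state safety and small-gain theorems for large-scale nonlinear systems,'' arXiv:2611.13718, 2026.

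\bibitem{cherkaoui} O. Cherkaoui Dekkaki, S. Belamfedel Alaoui, O. Reynaud, M. Maghenem, A. Iovine, and A. Saoud, ``Invariance is compositional for continuous-time systems: From sleekness to Lebesgue density,'' arXiv:2609.36539, 2026.

\bibitem{geiselhart} R. Geiselhart and F. R. Wirth, ``Numerical construction of LISS Lyapunov functions under a small gain condition,'' arXiv:1105.1922, 2011.

\bibitem{nilsson} P. Nilsson and N. Ozay, ``Synthesis of separable controlled invariant sets for modular local control design,'' arXiv:1510.02990, 2015.

\bibitem{ghasemi} K. Ghasemi, S. Sadraddini, and C. Belta, ``Compositional synthesis for linear systems via convex optimization of assume-guarantee contracts,'' arXiv:2208.01701, 2022.

\bibitem{khammash} M. Khammash and J. B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.

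\bibitem{blondel} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Syst. Control Lett.}, vol. 41, 2000.

\bibitem{ahmadi} A. A. Ahmadi and R. M. Jungers, ``Lower bounds on complexity of Lyapunov functions for switched linear systems,'' arXiv:1504.03761, 2015.

\bibitem{ouaknine} J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, ``Solvability of matrix-exponential equations,'' in \emph{Proc. LICS}, 2016.

\bibitem{kiefer} S. Kiefer, ``On computing the total variation distance of hidden Markov models,'' in \emph{Proc. ICALP}, 2018.

\bibitem{richardson} D. Richardson, ``Some undecidable problems involving elementary functions of a real variable,'' \emph{J. Symbolic Logic}, vol. 33, 1968.

\bibitem{laczkovich} M. Laczkovich, ``The removal of $\pi$ from some undecidable problems involving elementary functions,'' \emph{Proc. Amer. Math. Soc.}, vol. 131, 2003.

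\bibitem{protasov} V. Yu. Protasov, ``The generalized joint spectral radius. A geometric approach,'' \emph{Izv. Math.}, vol. 61, 1997.

\bibitem{morris} I. D. Morris, ``An inequality for the matrix pressure function and applications,'' arXiv:1507.00642, 2015.

\bibitem{blanchini} F. Blanchini and S. Miani, \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.

\bibitem{tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. Univ. of California Press, 1951.

\bibitem{canterini} V. D. Blondel and V. Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol. 36, 2003.

\bibitem{hirvensalo} M. Hirvensalo, ``Improved undecidability results on the emptiness problem of probabilistic and quantum cut-point languages,'' in \emph{Proc. SOFSEM}, 2007.

\bibitem{matiyasevich} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

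\bibitem{boyd} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\end{thebibliography}

\end{document}
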